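\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exmp}{Example}
\newtheorem{pro}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{First-Contact Guarantees for Influence Maximization Against a Rival}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A promoter who spreads a product through a social network can lose money on users who are also reached by a rival. Guo, Zhang and Wu modeled this as the OEBI problem and gave an approximation ratio that is known only after their algorithm has run. We prove a guarantee that holds in advance on every independent cascade network. With budget $k$, and up to an additive sampling error, a greedy algorithm earns $1-1/e-\varepsilon$ times the gain of any feasible seed set minus $(1+\ln k)/\varepsilon$ times its \emph{first-contact loss}. This loss counts only seeds that reach a user without passing through another seed, maximized over subsets of the seed set. On acyclic networks the two coefficients become $1-1/e$ and $1$. Suppose that the incoming probabilities of each user sum to at most one and that simple paths have at most $t$ edges. Then the true loss is multiplied by $t+1$ on acyclic networks and, for fixed $\varepsilon$, by $O(t\log t)$ on all such networks, whereas the known modular bound multiplies it by order $t^2$. Order $t$ is necessary under the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
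\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ocial} networks let a company promote a product by giving it to a few users and relying on word of mouth. Influence maximization (IM) \cite{kempe} asks for the best $k$ such users. Its theory depends on every activated user being worth a nonnegative amount, which can fail when a rival advertises on the same network.

Guo, Zhang and Wu \cite{guo} captured this in the problem of overall evaluations on benefits of influence (OEBI). Its objective $f$ is a difference of two monotone submodular functions. They apply the modular-modular procedure \cite{iyer} to sampled estimates. Their main result, \cite[Theorem 6]{guo}, bounds the approximation ratio from below by a lower confidence bound on the output divided by an upper bound on the optimum. The quotient is evaluated after the run, and the theorem does not say when it is large.

Write $f=f^+-f^-$, a gain minus a loss. The standard way to get a guarantee in advance is to charge each seed its own loss. The algorithms of \cite{svw,feldman,harshaw} then compete with
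\begin{equation}\label{eq:known}
(1-1/e)f^+(O)-\Sigma(O),\qquad \Sigma(O)=\sum_{v\in O}f^-(\{v\}),
\end{equation}
for every feasible set $O$. This charge can be far too high.

\begin{exmp}
Users $v_k,\dots,v_1,u$ form a directed path whose edges always transmit, and activating $u$ costs one unit. Seeding $v_1,\dots,v_k$ loses one unit, but $\Sigma$ charges $k$. For any nonempty subset of these seeds, exactly one reaches $u$ without passing through another. We call it a first contact of $u$.
\end{exmp}

We show that it is enough to pay for first contacts. Let $\Lambda^*(O)\le\Sigma(O)$ be the first-contact loss, defined in (\ref{eq:lambda}), and let $H_k=1+1/2+\dots+1/k$. Up to an additive sampling error, one greedy algorithm returns a set $S^\circ$ with the following properties for every feasible $O$ (Theorem \ref{thm:main}).
\begin{itemize}
\item On every independent cascade network, $f(S^\circ)$ is at least (\ref{eq:known}), and for every $\varepsilon>0$,
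\[
f(S^\circ)\ge(1-1/e-\varepsilon)f^+(O)-(H_k/\varepsilon)\Lambda^*(O).
\]
\item On acyclic networks, $f(S^\circ)\ge(1-1/e)f^+(O)-\Lambda^*(O)$.
\end{itemize}
Corollary \ref{cor:ratio} restates these bounds as approximation ratios.

The experiments of \cite{guo} use networks whose incoming probabilities sum to at most one. There $\Lambda^*(O)/f^-(O)$ is at most one plus the mean number of hops from a first contact to the user it harms. If simple paths have at most $t$ edges, the coefficient of $f^-(O)$ drops from order $t^2$ in (\ref{eq:known}) to $t+1$ without cycles, and to $O(t\log t)$ with cycles for fixed $\varepsilon$ (Corollary \ref{cor:norm}). Under the complexity assumptions of Theorem \ref{thm:hard}, the first bound is optimal up to a constant factor.

The algorithm is the distorted greedy of Harshaw \textit{et al.} \cite{harshaw}, run with current marginal losses in place of fixed costs. Our contribution is its analysis. Gain and loss spread through the same network, so $O$ can be replaced by a fractional seed set that keeps its gain and pays only for first contacts.

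\textbf{Organization:} Sec. II reviews earlier work and Sec. III states the problem. Sec. IV introduces first contacts and proves the lower bound. Sec. V gives the algorithm and the main theorem. Sec. VI compares guarantees, and Sec. VII concludes.

\section{Related Works}
\textbf{Influence Maximization:} Kempe \textit{et al.} \cite{kempe} proved that the expected spread is monotone and submodular, which yields the ratio $1-1/e-\varepsilon$. Borgs \textit{et al.} \cite{borgs} introduced the reverse sampling used in \cite{guo} and here. Padmanabhan \textit{et al.} \cite{nontarget} studied seeding with a limit on the number of non-target users reached.

\textbf{Non-submodular Maximization:} Iyer and Bilmes \cite{iyer} gave local procedures for differences of submodular functions and showed that the general problem is inapproximable. For a modular cost, guarantees of the form (\ref{eq:known}) are due to Sviridenko \textit{et al.} \cite{svw}, Feldman \cite{feldman} and Harshaw \textit{et al.} \cite{harshaw}. For a submodular cost of curvature $\kappa$, Perrault \textit{et al.} \cite{perrault} analyzed a greedy rule based on marginal costs and obtained $(1-e^{\kappa-1})f^+(O)-f^-(O)$ without a cardinality constraint. These are the closest results to ours.

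For general coverage costs, Chlamt\'a\v{c} \textit{et al.} \cite{cmv} gave an $\tilde O(n^{1/3})$-approximation for Red-Blue Set Cover with $n$ sets, a problem with no seed budget. We do not improve that exponent. Our coefficients do not depend on the number of nodes.

\textbf{Percolation and Potential Theory:} Our fractional seed set is modeled on the equilibrium measure of a random walk \cite{spitzer}. Kozma and Nitzan \cite{kn} conjectured, for undirected percolation, that the probability of reaching a target is at least the probability of reaching a set times the least probability of reaching the target from a member of that set. Lemma \ref{lem:glue} is a weak inequality of this kind for directed networks, and its proof does not use their conjecture. Exposing two disjoint clusters in either order, as in Lemma \ref{lem:cond}, is a device of van den Berg, H\"aggstr\"om and Kahn \cite{bhk}.

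\section{Problem Formulation}
\subsection{Diffusion Model and Realization}
Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ edges. In the independent cascade model, a realization $g$ keeps each edge $(v,u)$ \emph{live} independently with probability $p_{vu}$. A seed set $S$ activates the set $I_g(S)$ of nodes reachable from $S$ along live paths. The reverse reachable set (RR-set) $R_u$ consists of the nodes that reach $u$, including $u$. Put
\[
h_S(u)=\Pr[R_u\cap S\ne\emptyset],\qquad \tau(v,u)=\Pr[v\in R_u].
\]
We write $G-Y$ for the network with the nodes of $Y$ deleted. In it, deleted nodes reach nothing and have empty RR-sets.

The network is \emph{normalized} if $\sum_v p_{vu}\le1$ for every $u$. It has \emph{depth at most $t$} if no simple path has more than $t$ edges.

We use two classical facts about independent edges. The Harris inequality \cite{harris} says that an increasing function and a decreasing function of the live edges have nonpositive covariance. The BK inequality \cite{bk} says that two increasing events occur on disjoint sets of live edges with probability at most the product of their probabilities.

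\subsection{Problem Definition}
A rival starts an independent cascade from a given set $S_r$, with its own edge probabilities and independently of ours. Let $r(u)$ be the probability that it activates $u$. A user whom we activate pays $p(u)\ge0$ if the rival misses her, and $q(u)\le p(u)$ otherwise. Put $l(u)=p(u)-q(u)$. By independence, the expected benefit of $S$ is
\begin{equation}
f(S)=\sum_{u}c(u)h_S(u),\qquad c(u)=p(u)-l(u)r(u).
\end{equation}

\begin{pro}[OEBI \cite{guo}]
Maximize $f(S)$ over the feasible sets, those with $|S|\le k$.
\end{pro}

\section{Further Discussions about OEBI}
\subsection{Decomposition and First Contacts}
Let $c^+$ and $c^-$ be the positive and negative parts of $c$, and put $f^\pm(S)=\sum_u c^\pm(u)h_S(u)$. Both functions are monotone and submodular, and $f=f^+-f^-$. They arise from the two functions in \cite{guo} by cancelling a common part. We write $f^\pm(v|S)=f^\pm(S\cup\{v\})-f^\pm(S)$.

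A \emph{$T$-route} is a simple path, possibly of length zero, whose first node is its only node in $T$. The set $\C_u(T)$ of \emph{first contacts} consists of the nodes of $T$ that have a live $T$-route to $u$. Define
\begin{equation}\label{eq:lambda}
\Lambda(T)=\sum_u c^-(u)\,\E|\C_u(T)|,\quad \Lambda^*(O)=\max_{T\subseteq O}\Lambda(T).
\end{equation}
The set $\C_u(T)$ is contained in $R_u\cap T$, and is nonempty whenever that set is. Hence $f^-(O)\le\Lambda^*(O)\le\Sigma(O)$. For an integer $M\ge1$ we also use
\[
f^+_M(O)=\sum_u c^+(u)\Pr[1\le|R_u\cap O|\le M],
\]
which equals $f^+(O)$ when $M\ge|O|$.

\begin{lem}\label{lem:split}
For $v\in T\subseteq O$ and $u\in V$,
\begin{align}
\tau(v,u)&\le\sum_{s\in T}\tau(v,s)\Pr[s\in\C_u(T)],\label{eq:split1}\\
\Pr[v\in\C_u(T)]&\le\sum_{s\in O}\Pr[v\in\C_s(T)]\Pr[s\in\C_u(O)].\label{eq:split2}
\end{align}
\end{lem}
\begin{proof}
For (\ref{eq:split1}), cut a simple live path from $v$ to $u$ at its last node $s$ in $T$. For (\ref{eq:split2}), cut a live $T$-route from $v$ to $u$ at its last node $s$ in $O$. In each case the two pieces are edge-disjoint witnesses of the two increasing events on the right. Apply the BK inequality and sum over $s$.
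\end{proof}

\subsection{The Properties}
For $s\in\C_u(O)$, let $d(s,u)$ be the length of a shortest live $O$-route from $s$ to $u$. The mean number of hops is
\[
\bar t(O)=\frac1{\Lambda(O)}\sum_u c^-(u)\,\E\Big[\sum_{s\in\C_u(O)}d(s,u)\Big],
\]
with $\bar t(O)=0$ if $\Lambda(O)=0$.

\begin{thm}\label{thm:norm}
In a normalized network,
\[
\Lambda^*(O)=\Lambda(O)\le(1+\bar t(O))f^-(O).
\]
If also the depth is at most $t$, then $\bar t(O)\le t$, $\Sigma(O)\le(1+t)^2f^-(O)$, and $f^+_M(O)\ge(1-(1+t)^2/M)f^+(O)$.
\end{thm}
\begin{proof}
Consider the backward walk that moves from a node $y$ to $v$ with probability $p_{vy}$ and stops with the remaining probability. Started at $u$, it follows a given reversed $T$-route with the probability that this route is live. Distinct routes give disjoint events for the walk. Therefore
\begin{equation}\label{eq:one}
\E|\C_u(T)|\le1\quad\text{for all }u\text{ and }T.
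\end{equation}
Summing (\ref{eq:split2}) over $v\in T$ and using (\ref{eq:one}) gives $\E|\C_u(T)|\le\E|\C_u(O)|$. Thus $\Lambda^*(O)=\Lambda(O)$.

Fix $u$ and let $N=|\C_u(O)|$. Order the $O$-routes to $u$ by length, breaking ties in a fixed way. Call a route \emph{selected} if it is the first live one from its starting node. Exactly $N$ routes are selected.

Suppose that a route $\gamma$ with $|\gamma|$ edges, starting at $s$, is selected. A live route from another first contact first meets $\gamma$ at some node $y\ne s$, and until then it uses no edge of $\gamma$. So $N\le1+\sum_{y\in\gamma\setminus\{s\}}N_y$, where $N_y$ counts the first contacts of $y$ when the edges of $\gamma$ are removed. Each $N_y$ is increasing in the remaining edges and has mean at most one by (\ref{eq:one}). Given that $\gamma$ is live, being selected is a decreasing event in those edges. The Harris inequality gives $\E[N\mid\gamma\text{ selected}]\le1+|\gamma|$. By Jensen's inequality,
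\begin{align}
h_O(u)&=\sum_\gamma\E[1/N;\ \gamma\text{ selected}]\nonumber\\
&\ge\sum_\gamma\frac{\Pr[\gamma\text{ selected}]}{1+|\gamma|}.\label{eq:hop}
\end{align}
Multiply by $c^-(u)$, sum over $u$, and apply Jensen's inequality again. This yields $f^-(O)\ge\Lambda(O)/(1+\bar t(O))$.

Now let the depth be at most $t$, so that $\bar t(O)\le t$. By (\ref{eq:hop}), $\E|\C_u(O)|\le(1+t)h_O(u)$. The expected number of live simple paths of any given length ending at $s$ is at most one, so $\E|R_s|\le1+t$. Summing (\ref{eq:split1}) with $T=O$ over $v\in O$ gives $\E|R_u\cap O|\le(1+t)^2h_O(u)$. This proves the bound on $\Sigma$, and Markov's inequality proves the bound on $f^+_M$.
\end{proof}

We next show that a factor of order $t$ is unavoidable. Let $B_j$ be the complete binary tree of depth $j$, with all edges directed toward the root and of probability $1/2$. Let $\sigma_j$ be the probability that some leaf reaches the root. Then $\sigma_0=1$ and $\sigma_{j+1}=\sigma_j-\sigma_j^2/4$. Hence $1/\sigma_{j+1}\ge1/\sigma_j+1/4$, and
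\begin{equation}\label{eq:surv}
\sigma_j\le4/(j+4).
\end{equation}

For a symmetric stochastic matrix $P$ on a set $U$, put $\Phi(X)=1-|X|^{-1}\sum_{u,v\in X}P_{uv}$. We use the Small-Set Expansion Hypothesis (SSEH) in the equivalent form of \cite{rst}; see also \cite[Conjecture 8]{manurangsi}. For all $\eta>0$ and $L\ge1$ there is $\mu>0$ such that, with $k=\mu|U|$, it is NP-hard to distinguish two cases:
\begin{itemize}
\item Yes: some $O$ with $|O|=k$ has $\Phi(O)\le\eta$.
\item No: every $X$ with $k/L\le|X|\le Lk$ has $\Phi(X)\ge1-\eta$.
\end{itemize}

\begin{thm}\label{thm:hard}
Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix an integer $t\ge2$ and $\alpha\in(0,1]$. No polynomial-time algorithm, on all normalized acyclic networks of depth at most $t$, returns with probability at least $2/3$ a feasible $S$ such that
\[
f(S)\ge\alpha f^+(O)-\frac{\alpha t}{40}f^-(O)-\frac\alpha4
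\]
for every feasible $O$.
\end{thm}
\begin{proof}
Take $j=t-1$, $\eta=1/(4t)$ and $L>\max\{2t,4/\alpha\}$. The network contains the nodes of $U$ and one copy of $B_j$ for each $u\in U$. Each leaf of that copy receives an edge from each $v\in U$ with probability $P_{uv}$. The rival seeds are the roots, which have no outgoing edges. Set $p=q=1$ on $U$, set $p=0$ and $q=-4$ at the roots, and set $p=q=0$ elsewhere. The budget is $k$.

Tree nodes are useless as seeds, since they add no gain. So let $S\subseteq U$, and note that $f^+(S)=|S|$. Put $\pi_u=\sum_{v\in S}P_{uv}$. The leaves of copy $u$ are activated independently, each with a probability $\pi_u'\in[\pi_u-\pi_u^2/2,\pi_u]$. The number $X$ of activated leaves that reach the root satisfies $\E X=\pi_u'$ and $\E\binom X2=j(\pi_u')^2/4$. So the probability $h_u$ that this root is activated satisfies
\[
\pi_u-j\pi_u^2\le h_u\le\min\{\pi_u,\sigma_j\}.
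\]

In the Yes case, $f^-(O)\le4k(\sigma_j+\eta)\le20k/t$. The assumed algorithm then returns $S$ with $f(S)\ge\alpha k/4>k/L$.

In the No case, every $S\subseteq U$ with $|S|\le k/L$ has $f(S)\le k/L$. Let $k/L<|S|\le k$ and $D=\{u:\pi_u>1/(2j)\}$. Since $\sum_u\pi_u=|S|$, we have $|S\cup D|\le2t|S|\le Lk$. Therefore
\[
\sum_{u\in D}\pi_u\le\sum_{u,v\in S\cup D}P_{uv}\le2t\eta|S|=|S|/2.
\]
Outside $D$ we have $h_u\ge\pi_u/2$. Thus $f^-(S)\ge|S|$ and $f(S)\le0$.

On these networks $f$ can be computed exactly in polynomial time, tree by tree. Comparing $f(S)$ with $k/L$ distinguishes the two cases.
\end{proof}

For $t\ge40$ the optimum is at least $k/2$ in the Yes case and at most $k/L$ in the No case, with $L$ arbitrarily large. Under the same assumptions, OEBI therefore has no constant approximation ratio.

\section{Algorithm Design and Analysis}
\subsection{Fractional Seed Sets}
Fix a set $S$, which will be the set of seeds chosen so far, and let $Z=I_g(S)$. Note that $u\notin Z$ exactly when $R_u\cap S=\emptyset$. Let $\tau_Y$ denote $\tau$ in the network $G-Y$. For $x\in[0,1]^V$ define
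\[
\phi_Y(u)=\sum_v x_v\tau_Y(v,u),\qquad\phi(u)=\E[\phi_Z(u)].
\]
The quantity $\phi_Y(u)$ can only decrease as $Y$ grows.

\begin{lem}\label{lem:cond}
(a) Given $Z=Y$ with $u\notin Y$, the set $R_u$ is distributed as the RR-set of $u$ in $G-Y$. Consequently $\phi(u)=\sum_v x_v\Pr[v\in R_u,\,u\notin Z]$ and
\begin{equation}\label{eq:marg}
\sum_v x_vf^\pm(v|S)=\sum_u c^\pm(u)\phi(u).
\end{equation}
(b) If $W\cap S=\emptyset$ and $\Pr[R_u=W]>0$, then $\E[\phi_Z(s)\mid R_u=W]\ge\phi(s)$ for every node $s$.
\end{lem}
\begin{proof}
(a) The event $Z=Y$ is determined by the edges with tail in $Y$. On this event no live path to $u$ meets $Y$, and the edges of $G-Y$ keep their original law. Equation (\ref{eq:marg}) follows because $f^\pm(v|S)=\sum_u c^\pm(u)\Pr[v\in R_u,\,u\notin Z]$.

(b) The event $R_u=W$ is determined by the edges with head in $W$. On this event no live path from $S$ meets $W$. So $Z$ equals the set $Z'$ activated by $S$ in $G-W$, and $Z'$ is independent of the event. In every realization $Z'\subseteq Z$. Hence $\E[\phi_Z(s)\mid R_u=W]=\E[\phi_{Z'}(s)]\ge\phi(s)$.
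\end{proof}

The next lemma lets us join a path into a node $s$ to a path from $s$ to $u$. In the presence of cycles these two paths are not independent.

\begin{lem}\label{lem:glue}
In any network, let $x\ge0$ and $\psi(u)=\sum_v x_v\tau(v,u)$. For $A\subseteq V$, $N=|R_u\cap A|$ and any integer $M\ge1$,
\[
H_M\,\psi(u)\ge\E\Big[\frac1N\sum_{s\in R_u\cap A}\psi(s);\ 1\le N\le M\Big].
\]
\end{lem}
\begin{proof}
Put $F(i)=H_{\min\{i,M\}}$, with $F(0)=0$. Fix $v$. Let $g$ and $g'$ be independent realizations and let $Y=I_{g'}(\{v\})$. Compute $R_u$ and $N$ in $g$. Let $N'$ be the number of nodes of $A$ that reach $u$ in $g$ after $Y$ is deleted. Lemma \ref{lem:cond}(a) with $S=\{v\}$ gives
\[
\E[F(N')]=\E[F(N);\ v\notin R_u].
\]
Also $N'\le N-\Delta$, where $\Delta=|R_u\cap A\cap Y|$. So $F(N)-F(N')$ is nonnegative, and it is at least $\Delta/N$ when $1\le N\le M$. Since $Y$ is independent of $g$,
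\begin{align*}
H_M\,\tau(v,u)&\ge\E[F(N);\ v\in R_u]=\E[F(N)-F(N')]\\
&\ge\E\Big[\frac1N\sum_{s\in R_u\cap A}\tau(v,s);\ 1\le N\le M\Big].
\end{align*}
Multiply by $x_v$ and sum over $v$.
\end{proof}

\begin{lem}\label{lem:frac}
For all $S,O\subseteq V$ and $K>0$ there is $x\in[0,1]^V$, zero outside $O$, such that for every integer $M\ge1$,
\begin{align}
\sum_v x_vf^-(v|S)&\le K\Lambda^*(O),\label{eq:loss}\\
\sum_v x_vf^+(v|S)&\ge\frac K{K+H_M}f^+_M(O)-f^+(S).\label{eq:gain}
\end{align}
If $G$ is acyclic and $K=1$, then also
\begin{equation}\label{eq:dag}
\sum_v x_vf^+(v|S)\ge f^+(O)-f^+(S).
\end{equation}
\end{lem}
\begin{proof}
The map $x_s\mapsto\min\{1,\max\{0,x_s+K-\phi(s)\}\}$, $s\in O$, is a continuous map of $[0,1]^O$ to itself. By Brouwer's theorem it has a fixed point $x$, which we extend by zero. For $s\in O$,
\begin{equation}\label{eq:equil}
x_s>0\Rightarrow\phi(s)\le K,\qquad x_s<1\Rightarrow\phi(s)\ge K.
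\end{equation}

\emph{Loss.} Let $T=\{s:x_s>0\}$. Apply (\ref{eq:split1}) in $G-Y$. Deleting nodes can only make a first contact less likely, so for $v\in T$,
\[
\tau_Y(v,u)\le\sum_{s\in T}\tau_Y(v,s)\Pr[s\in\C_u(T)],
\]
where the last probability is taken in $G$. Multiply by $x_v$, sum over $v$, and average over $Y=Z$. By (\ref{eq:equil}),
\[
\phi(u)\le\sum_{s\in T}\phi(s)\Pr[s\in\C_u(T)]\le K\,\E|\C_u(T)|.
\]
Now (\ref{eq:marg}) gives (\ref{eq:loss}).

\emph{Gain.} Let $A=\{s\in O:x_s<1\}$ and $N=|R_u\cap A|$. Let $\mathcal E$ be the event that $1\le N\le M$ and $u\notin Z$. It is determined by $R_u$. Apply Lemma \ref{lem:glue} in $G-Y$ and average over $Y=Z$. By Lemma \ref{lem:cond}(a),
\[
H_M\,\phi(u)\ge\E\Big[\frac1N\sum_{s\in R_u\cap A}\phi_Z(s);\ \mathcal E\Big].
\]
Condition on $R_u$. Lemma \ref{lem:cond}(b) and (\ref{eq:equil}) show that the right side is at least $K\Pr[\mathcal E]$. The nodes of $O\setminus A$ have $x_s=1$, so also
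\[
\phi(u)\ge\Pr[R_u\cap(O\setminus A)\ne\emptyset,\ u\notin Z].
\]
If $1\le|R_u\cap O|\le M$ and $u\notin Z$, then this last event or $\mathcal E$ occurs. Therefore
\[
(1+H_M/K)\phi(u)\ge\Pr[1\le|R_u\cap O|\le M]-h_S(u).
\]
Together with (\ref{eq:marg}), this gives (\ref{eq:gain}).

\emph{Acyclic networks.} Fix an order of the nodes in which all edges point forward. When $R_u\cap O\ne\emptyset$, let $s^*$ be its latest node. The event $s^*=s$ depends only on edges whose heads are later than $s$, and $R_s$ depends only on the other edges. Also $R_{s^*}\subseteq R_u$. Hence, in every network $G-Y$, the quantity $\phi_Y(u)$ is at least the expectation of $\phi_Y(s^*)$ on the event that $s^*$ exists. By Lemma \ref{lem:cond}(a),
\[
\phi(u)\ge\E[\phi_Z(s^*);\ R_u\cap O\ne\emptyset,\ u\notin Z].
\]
Condition on $R_u$. If $x_{s^*}=1$, then $\phi_Z(s^*)\ge1$ because $s^*\notin Z$. Otherwise its conditional mean is at least $\phi(s^*)\ge1$, by Lemma \ref{lem:cond}(b) and (\ref{eq:equil}). Thus $\phi(u)\ge h_O(u)-h_S(u)$, which gives (\ref{eq:dag}).
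\end{proof}

The vector $x$ is used only in the analysis and is never computed.

\subsection{Distorted Greedy Procedure}
Let $\omega_i=(1-1/k)^{k-i}$ for $0\le i\le k$, with $0^0=1$. In round $i$, Algorithm \ref{alg} estimates the scores
\[
D_i(v)=\omega_if^+(v|S_{i-1})-f^-(v|S_{i-1}).
\]

\begin{algorithm}[t]
\caption{Distorted greedy with marginal losses}\label{alg}
\begin{algorithmic}[1]
\STATE Simulate the rival $\theta$ times and let $\hat r(u)$ be the fraction of runs that activate $u$
\STATE $\hat c(u)\leftarrow p(u)-l(u)\hat r(u)$ for all $u$; $S_0\leftarrow\emptyset$
\FOR{$i=1$ to $k$}
\STATE Compute the estimates $\hat D_i$ of (\ref{eq:est}) from $\theta$ fresh RR-sets
\STATE Let $v$ maximize $\hat D_i(v)$
\STATE $S_i\leftarrow S_{i-1}\cup\{v\}$ if $\hat D_i(v)>0$, and $S_i\leftarrow S_{i-1}$ otherwise
\ENDFOR
\RETURN $S^\circ=S_k$
\end{algorithmic}
\end{algorithm}

The following lemma is the potential argument of \cite{harshaw}, stated for fractional comparison sets.

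\begin{lem}\label{lem:greedy}
Suppose that $|\hat D_i(v)-D_i(v)|\le\zeta$ for all $i$ and $v$. Let $a,b\ge0$. Suppose that for every $S$ there is $x\ge0$ with $\sum_v x_v\le k$,
\[
\sum_v x_vf^+(v|S)\ge a-f^+(S),\quad\sum_v x_vf^-(v|S)\le b.
\]
Then $f(S^\circ)\ge(1-1/e)a-b-2k\zeta$.
\end{lem}
\begin{proof}
Let $\Psi_i=\omega_if^+(S_i)-f^-(S_i)$, so that $\Psi_0=0$ and $\Psi_k=f(S^\circ)$. Give the choice of adding nothing the score zero. The true score of the choice made in round $i$ is at least
\[
\max\{0,\max_vD_i(v)\}-2\zeta\ge\frac{\omega_i(a-f^+(S_{i-1}))-b}{k}-2\zeta.
\]
Since $\omega_i-\omega_{i-1}=\omega_i/k$, the difference $\Psi_i-\Psi_{i-1}$ equals that score plus $\omega_if^+(S_{i-1})/k$. So it is at least $(\omega_ia-b)/k-2\zeta$. Sum over $i$ and use $\sum_{i=1}^k\omega_i/k=1-(1-1/k)^k\ge1-1/e$.
\end{proof}

\subsection{Sampling Techniques}
In round $i$ we draw roots $u_1,\dots,u_\theta$ independently with probabilities proportional to $|\hat c|$, and an independent RR-set $R^j$ for each root $u_j$. Put $\chi_j=\omega_i$ if $\hat c(u_j)>0$ and $\chi_j=-1$ otherwise. The estimate is
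\begin{equation}\label{eq:est}
\hat D_i(v)=\frac{\|\hat c\|_1}{\theta}\sum_{j=1}^\theta\chi_j\,\mathbb I[v\in R^j,\ R^j\cap S_{i-1}=\emptyset],
\end{equation}
and it is zero if $\hat c=0$. Let $\Gamma=\sum_u(p(u)+l(u))$ and, for $\delta\in(0,1)$, let $\rho=\sqrt{\ln(4nk/\delta)/(2\theta)}$.

\begin{lem}\label{lem:sample}
With probability at least $1-\delta$, $|\hat D_i(v)-D_i(v)|\le3\Gamma\rho$ for all $i$ and $v$.
\end{lem}
\begin{proof}
By Hoeffding's inequality, $|\hat r(u)-r(u)|\le\rho$ for all $u$, except with probability $\delta/2$. In that case $\|\hat c-c\|_1\le\Gamma\rho$. Given the history before round $i$, the mean of $\hat D_i(v)$ is $D_i(v)$ with $\hat c$ in place of $c$. The map $y\mapsto\omega_iy^+-y^-$ is $1$-Lipschitz, so this mean is within $\Gamma\rho$ of $D_i(v)$.

The summands in (\ref{eq:est}) lie in $[-1,1]$, and $\|\hat c\|_1\le\Gamma$. By Hoeffding's inequality again, $\hat D_i(v)$ deviates from its conditional mean by more than $2\Gamma\rho$ with probability at most $\delta/(2nk)$. A union bound completes the proof.
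\end{proof}

\begin{thm}\label{thm:main}
Let $\xi=6k\Gamma\rho$. On any instance of OEBI under the independent cascade model, Algorithm \ref{alg} runs in time $O(k\theta(n+m))$ and returns a feasible set $S^\circ$. With probability at least $1-\delta$, the following hold simultaneously for all feasible $O$.
\begin{enumerate}
\item For every $K>0$ and every integer $M\ge1$,
\[
f(S^\circ)\ge\frac{(1-1/e)K}{K+H_M}f^+_M(O)-K\Lambda^*(O)-\xi.
\]
In particular, for every $\varepsilon>0$,
\[
f(S^\circ)\ge(1-1/e-\varepsilon)f^+(O)-\frac{H_k}{\varepsilon}\Lambda^*(O)-\xi.
\]
\item If $G$ is acyclic, then
\[
f(S^\circ)\ge(1-1/e)f^+(O)-\Lambda^*(O)-\xi.
\]
\item $f(S^\circ)\ge(1-1/e)f^+(O)-\Sigma(O)-\xi$.
\end{enumerate}
\end{thm}
\begin{proof}
Each of the $(k+1)\theta$ samples takes time $O(n+m)$. On the event of Lemma \ref{lem:sample}, Lemma \ref{lem:greedy} applies with $2k\zeta=\xi$. The vectors of Lemma \ref{lem:frac} satisfy $\sum_v x_v\le|O|\le k$.

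Item 1 follows from (\ref{eq:loss}) and (\ref{eq:gain}), and its second form is the case $M=k$, $K=H_k/\varepsilon$. Item 2 follows from (\ref{eq:loss}) and (\ref{eq:dag}). For item 3, take $x$ to be the indicator of $O$ and use submodularity.
\end{proof}

Item 3 is the known bound (\ref{eq:known}), included to show that the same run attains it. To make the sampling error at most $\xi$, it suffices to take $\theta\ge18(k\Gamma/\xi)^2\ln(4nk/\delta)$.

\begin{cor}\label{cor:ratio}
Let $O$ be optimal, with $f(O)>0$, and let $\vartheta=\Lambda^*(O)/f^+(O)$. On the event of Theorem \ref{thm:main}, if $H_k\vartheta<1-1/e$, then
\[
\frac{f(S^\circ)+\xi}{f(O)}\ge\Big(\sqrt{1-1/e}-\sqrt{H_k\vartheta}\Big)^2.
\]
If $G$ is acyclic and $\vartheta<1-1/e$, the left side is at least $1-1/e-\vartheta$.
\end{cor}
\begin{proof}
In item 1 take $M=k$ and $K=\sqrt{(1-1/e)H_k/\vartheta}-H_k$, or let $K\to\infty$ if $\vartheta=0$. For acyclic $G$ use item 2. In both cases use $f^+(O)\ge f(O)$.
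\end{proof}

\begin{cor}\label{cor:norm}
Let the network be normalized and let $\varepsilon\in(0,1)$. On the event of Theorem \ref{thm:main}, every feasible $O$ satisfies
\[
f(S^\circ)\ge(1-1/e-2\varepsilon)f^+(O)-\beta f^-(O)-\xi
\]
with $\beta=(1+\bar t(O))H_k/\varepsilon$. If the depth is at most $t$, one may also take $\beta=(1+t)H_M/\varepsilon$, where $M=\lceil(1+t)^2/\varepsilon\rceil$. If $G$ is acyclic, the inequality holds with $\varepsilon=0$ and $\beta=1+\bar t(O)$.
\end{cor}
\begin{proof}
Combine Theorems \ref{thm:norm} and \ref{thm:main}. For the second claim, take $K=H_M/\varepsilon$ and use $f^+_M(O)\ge(1-\varepsilon)f^+(O)$ and $(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$.
\end{proof}

\section{Comparison with Earlier Guarantees}
The comparisons in this section are analytical. We ran no experiments.

\textit{1) The coefficient of the loss:} Take the tree $B_t$. Let its root be the only rival seed, with $p=0$ and $q=-1$. The root is at level $0$, and a node at level $i$ has individual loss $2^{-i}$. Let $t=2j$ and let $O$ consist of levels $j,\dots,2j$. Then $\Sigma(O)=j+1$ and $f^-(O)=\sigma_j$, so $\Sigma(O)\ge t^2f^-(O)/16$ by (\ref{eq:surv}).

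Thus the coefficient in (\ref{eq:known}) can be of order $t^2$ on normalized acyclic networks. Corollary \ref{cor:norm} gives $t+1$, and Theorem \ref{thm:hard} conditionally rules out anything better than order $t$.

\textit{2) An unbounded separation:} In the same tree, let $t=10j$ and $k=n$. Spread a benefit of $10/t$ evenly over each of the levels $1,\dots,t$. We have $f^+(V)=10$, and $\Lambda^*(V)\le1$ by (\ref{eq:one}). Theorem \ref{thm:main} guarantees $f(S^\circ)>5-\xi$.

Now take any $O$, and let $y_i$ be the fraction of level $i$ that lies in $O$. Then $\Sigma(O)=\sum_iy_i$. If $O$ activates a node $u$, then $R_u$ either extends $j$ levels below $u$ or contains a seed fewer than $j$ levels below $u$. So the mean of $h_O$ over level $i$ is at most $\sigma_j+y_i+\dots+y_{i+j-1}$, where $y_i=0$ for $i>t$. Summing over the levels gives $f^+(O)\le10\sigma_j+\Sigma(O)$.

Hence (\ref{eq:known}) is at most $400/t$ for every $O$. The curvature of $f^-$ is one here, so the bound of \cite{perrault} is at most zero.

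\textit{3) The coefficient of the gain:} With no rival, OEBI on acyclic networks contains maximum coverage. The constant $1-1/e$ in item 2 is therefore optimal unless $\mathrm P=\mathrm{NP}$ \cite{feige}.

\textit{4) The certificate of \cite{guo}:} That certificate may still be larger than our bounds on a particular instance, and its sampling error lacks our factor $k$. One can run both algorithms and keep the output with the better estimated value.

\section{Conclusions}
We gave a guarantee for OEBI that holds in advance on every independent cascade network and charges only for first contacts. Up to sampling error it is never weaker than the modular bound, and it can be stronger by an unbounded factor. On normalized acyclic networks, its linear dependence on the depth is optimal under SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The improvement comes from seeds that lie on one another's paths. If no live path from a seed to a harmful user can pass through another seed, then $\Lambda^*=\Sigma$ and we only recover the known bound. We have not shown that the factor $H_k/\varepsilon$ is needed on networks with cycles.

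\end{document}
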